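# Learning Multivariate Polynomials from an Almost Optimal Number of Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergadano, Bshouty and Varricchio proved that a sum of $t$ products of univariate functions in $n$ variables is learnable in polynomial time from substitution and equivalence queries. Their method uses $O(nt)$ counterexamples. We show that, for every fixed $\varepsilon>0$, a randomized polynomial time algorithm needs only $(1+\varepsilon)t$ counterexamples, whatever the number of variables and the field. This is optimal up to the factor $1+\varepsilon$, since a learner with fewer than $t$ counterexamples may need exponentially many substitution queries. The exact bound $t$ is reached in quasi-polynomial time. We also give, for every fixed $c$, a deterministic polynomial time algorithm with $O(tn^{1/c})$ counterexamples. The results apply to the XOR of terms, multivariate polynomials over finite fields and decision trees.

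**Keywords:** Exact Learning, Equivalence Queries, Multiplicity Automata, Multivariate Polynomials, XOR of Terms, Decision Trees.

## 1 Introduction

Multiplicity automata give a common learning algorithm for many classes of functions [4, 2]. The main application, due to Bergadano, Bshouty and Varricchio [3], is to the functions

$$f(x_1,\ldots,x_n)=\sum_{j=1}^{t}p_{j1}(x_1)\cdots p_{jn}(x_n), \tag{1}$$

where the $p_{ji}$ are arbitrary functions on a finite field, or polynomials of bounded degree over any field. This class contains the XOR of terms, sparse polynomials, disjoint DNF and decision trees.

Of the two kinds of queries, equivalence queries are the harder to supply. Each counterexample corresponds to a prediction mistake in on-line learning, and to a batch of random examples in PAC learning [1]. Bshouty, Goldman, Hancock and Matar [8] studied how few of them a polynomial time learner needs.

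The automaton for (1) can have order $nt$ states, and the algorithms of [3, 4, 2] may spend a counterexample on each state. Bisht, Bshouty and Mazzawi [5] proved tight bounds for general automata, again in terms of the size of the automaton. The algorithm of Schapire and Sellie [15] for sparse multilinear polynomials also has the bound $O(nt)$. To our knowledge, $nt$ has remained, up to a logarithmic factor, the best bound for learning (1) in polynomial time. We remove the factor $n$ and prove the following.

- For every fixed $\varepsilon>0$, the class (1) is learnable in randomized polynomial time from substitution queries and at most $(1+\varepsilon)t$ counterexamples.
- It is learnable in randomized quasi-polynomial time with at most $t$ counterexamples.
- For $t\le 2^{n/4}$, learning the XOR of $t$ terms with fewer than $t$ counterexamples requires $2^{\Omega(n)}$ membership queries.

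The output is always correct and the time bound always holds. Only the bound on counterexamples has a failure probability. Without randomness we obtain a weaker saving.

- For every fixed integer $c\ge1$, the class (1) is learnable in deterministic polynomial time with at most $cn^{1/c}t$ counterexamples.

As in [3], the hypotheses are multiplicity automata. The price of the saving is a much larger polynomial number of substitution queries, whose degree we have not optimized.

The automaton learner measures its progress on the $n+1$ cuts of the variables into a prefix and a suffix. A counterexample may raise the rank at only one of them. The function (1), however, has rank at most $t$ at all $2^n$ cuts. We attach to every hypothesis a random set of test points. Our main lemma says that any different function which usually agrees with the hypothesis on these points has larger rank at almost every cut. Thus, once substitution queries have been used on the tests, each counterexample raises the average rank by almost one.

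Several tools come from earlier work. The rank of a cut is Nisan's measure [11], and Raz [13] used it with random cuts. Functions of small rank at every cut are those with small any-order read-once branching programs [10]. The submatrices we use are the skeletons of numerical linear algebra [9], which are combined along a fixed variable order in [12]. The new step is Lemma 4, which combines skeletons at two correlated random cuts.

Section 2 develops the matrix representation and proves the main lemma. Section 3 contains the algorithms and the lower bounds. Section 4 treats decision trees.

## 2 Matrix Representation of Cuts

Let $\mathcal K$ be a field and $X$ a finite set with $|X|\ge2$. We consider functions $X^n\to\mathcal K$, and charge unit time for a field operation or a query. A *substitution query* returns the value of the target $f$ at a chosen point. An *equivalence query* submits a hypothesis $h$. If $h\ne f$, an adversary returns a *counterexample*, which is a point where they differ. We count counterexamples. The number of equivalence queries is one larger.

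A *matrix product of width $w$* is a function

$$h(x)=\lambda A_1(x_1)\cdots A_n(x_n)\gamma,$$

where $A_i:X\to\mathcal K^{w\times w}$, $\lambda$ is a row vector and $\gamma$ is a column vector. By direct sums and Kronecker products, widths add under addition of functions and multiply under multiplication [3].

For $A\subseteq[n]$ write $\bar A=[n]\setminus A$. Let $M_A(g)$ be the matrix $(g(u,v))$ with rows $u\in X^A$ and columns $v\in X^{\bar A}$. Denote its rank by $\operatorname{rank}_A(g)$ and its column space by $V_A(g)$. So $V_A(g)$ is spanned by the functions obtained from $g$ by fixing the variables outside $A$. Put

$$R(g)=\max_A\operatorname{rank}_A(g),\qquad \bar R(g)=2^{-n}\sum_A\operatorname{rank}_A(g).$$

A product of univariate functions has rank at most one at every cut. Hence the function (1) satisfies $\bar R(f)\le R(f)\le t$.

Our first lemma finds a largest nonsingular submatrix at any cut. It is Gaussian elimination combined with the standard zero test for matrix products (see [14]).

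**Lemma 1.** *Given a matrix product $h$ of width $w$ and a cut $\{A,\bar A\}$, a deterministic procedure outputs pairs $(p_1,q_1),\ldots,(p_\rho,q_\rho)\in X^A\times X^{\bar A}$ and halts, where $\rho=\operatorname{rank}_A(h)$. Each matrix $(h(p_a,q_b))_{a,b\le k}$ is nonsingular. After $k$ pairs, the procedure outputs the next pair or halts in time polynomial in $n,w,k,|X|$.*

**Proof.** Let $P,Q$ be the $k$ rows and columns found so far, and let $H=h(P,Q)$. Consider

$$g(u,v)=h(u,v)-h(u,Q)H^{-1}h(P,v),$$

with $g=h$ when $k=0$. If $g=0$, then $\operatorname{rank}_A(h)=k$ and we halt. Otherwise we output a pair with $g(u,v)\ne0$. This value is the Schur complement of $H$ in the enlarged matrix, so that matrix is nonsingular.

Each of the functions $x\mapsto h(x_A,q)$ and $x\mapsto h(p,x_{\bar A})$ is a matrix product of width $w$ in the original variable order. So $g$ is an explicit matrix product of width at most $w+k^2w^2$. For $i=1,\ldots,n$, keep a set of prefixes of length $i$ whose row vectors in this product form a basis for the row vectors of all such prefixes. The next set can be selected among the one-letter extensions of the current one. Then $g\ne0$ if and only if $g$ is nonzero at one of the points kept at the end. $\Box$

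We fix one run of this procedure for each unordered cut. Write $P_A=\{p_1,\ldots,p_\rho\}$ and $P_{\bar A}=\{q_1,\ldots,q_\rho\}$. The *skeleton* of $h$ at $A$ is

$$C_A(h)=C_{\bar A}(h)=P_A\times P_{\bar A}\subseteq X^n .$$

The nonsingularity of $h(P_A,P_{\bar A})$ gives two facts.

**(F1)** A function in $V_A(h)$ that vanishes on $P_A$ is zero.

**(F2)** If $g=h$ on $C_A(h)$, then $\operatorname{rank}_A(g)\ge\operatorname{rank}_A(h)$. If equality holds, the rows of $M_A(g)$ indexed by $P_A$ span all its rows.

We now compare $h$ with a second function $h'$. The sets $P_A$ always refer to $h$.

- A set $S$ is *tight* if $h'=h$ on $C_S(h)$ and $\operatorname{rank}_S(h')=\operatorname{rank}_S(h)$.
- A set $A$ is *clean* if $A=\emptyset$ or $V_A(h')\subseteq V_A(h)$.

The complement of a tight set is tight. A subset $B$ of a clean set $A$ is clean, because $V_B(g)$ is spanned by the restrictions of the members of $V_A(g)$.

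Suppose that $W$ is the disjoint union of nonempty sets $A_1,\ldots,A_m$, and that $\bar W=S_1\cup\cdots\cup S_k$. The sets $S_i$ may overlap. The *grid* $G(S_1,\ldots,S_k;A_1,\ldots,A_m)$ consists of all points built as follows.

1. For $i=1,\ldots,k$ in turn, write a member of $P_{S_i}$ on the coordinates $S_i$, overwriting earlier values.
2. On each $A_j$ write a member of $P_{A_j}$ if $|A_j|\ge2$, and any member of $X$ if $|A_j|=1$.

**Lemma 2.** *Suppose that every $S_i$ is tight, that every $A_j$ is clean or a singleton, and that $h'=h$ on the grid. Then $W$ is clean. If $k=0$, so that $W=[n]$, then $h'=h$.*

**Proof.** Let $Y$ be the set of assignments to $\bar W$ produced by step 1. Take any assignment $y$ to $\bar W$. By (F2), the function $h'(\cdot,y)$ on $X^W$ is a linear combination of functions $h'(\cdot,y')$, where $y'$ is $y$ overwritten on $S_i$ by a member of $P_{S_i}$. Applying this for $i=1,\ldots,k$ shows that the functions $h'(\cdot,y)$ with $y\in Y$ span $V_W(h')$.

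Fix $y\in Y$ and put $e=h'(\cdot,y)-h(\cdot,y)$. Suppose that $e(x)\ne0$, and let $|A_j|\ge2$. Varying $x$ on $A_j$ alone gives a nonzero function in $V_{A_j}(h')+V_{A_j}(h)=V_{A_j}(h)$. By (F1), we can replace $x_{A_j}$ by a member of $P_{A_j}$ and keep $e(x)\ne0$. After doing so for each such $j$, we have a grid point where $h'\ne h$, a contradiction.

Thus $h'(\cdot,y)=h(\cdot,y)$ for every $y\in Y$, and both conclusions follow. $\Box$

We will look for a random set that is usually not clean, but usually splits into few clean sets and singletons. Let $c(\theta)$ be the probability that a set is clean when it contains each element of $[n]$ independently with probability $\theta$. The function $c$ is nonincreasing.

Given a set $U$, scan its elements in increasing order and add them to a current block. When the block ceases to be clean, close it and start an empty block. Let $N(U)$ be the number of closed blocks. A closed block is a clean set followed by one element. Therefore $U$ splits into at most $2N(U)+1$ consecutive pieces, each clean or a singleton.

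Part 1 of the next lemma is the usual amplification argument for monotone properties (compare [6]).

**Lemma 3.**

1. *For a positive integer $s$ with $s\theta\le1$, we have $c(s\theta)\le c(\theta)^s$.*
2. *Suppose that $c(\theta)\ge1/2$, and that $U$ contains each element independently with probability at most $\theta$. Then $\mathbf E\,N(U)\le1$ and $\mathbf E\,(3/2)^{N(U)}\le2$.*

**Proof.** The union of $s$ independent sets of density $\theta$ has density at most $s\theta$. If the union is clean, so are all $s$ sets. This proves part 1.

For part 2, condition on the scan up to the closing of the $j$th block, where $j\ge0$. The rest of $U$ is clean with probability at least $1/2$, and in that case no further block is closed. Hence $\Pr[N(U)\ge j]\le2^{-j}$. This gives $\mathbf E\,N(U)\le1$ and

$$\mathbf E\,(3/2)^{N(U)}\le1+\sum_{j\ge1}2^{-j}\left((3/2)^j-(3/2)^{j-1}\right)=2.\qquad\Box$$

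We can now define the tests. Fix an integer $s\ge1$ and put $L=4s$. A *rate* $\mu$ is either $1$ or a power of two in $[1/(4n),1/4]$. A *test of $h$ at rate $\mu$* is a random subset of $X^n$, drawn as follows.

1. If $\mu\le1/4$, draw sets $S,T\subseteq[n]$. Independently, each element lies in both, in neither, in $S$ only, or in $T$ only, with probabilities $\mu,\ \mu,\ \frac12-\mu,\ \frac12-\mu$. Put $W=[n]\setminus(S\cup T)$. If $\mu=1$, put $W=[n]$ and omit $S,T$ below.
2. Give each element of $W$ an independent uniform color in $[L]$. List $W$ by color, and within each color in increasing order.
3. The test contains the skeletons of $h$ at $S$, at $T$, and at every interval of the list. It also contains the grid $G(S,T;A_1,\ldots,A_m)$ for every partition of the list into $m\le9L$ intervals.

Each element lies in $W$ independently with probability $\mu$. For $\mu\le1/4$, the set $S$ is uniform. The test does not depend on $h'$.

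**Lemma 4.** *Let $h'\ne h$. Suppose that, at every rate, $h'$ agrees with $h$ on a whole random test of $h$ with probability at least $1-2^{-s}$. Then the fraction $p$ of tight subsets of $[n]$ satisfies*

$$p^2\le3\cdot2^{-s}.$$

**Proof.** Denote the color classes of a test by $U_1,\ldots,U_L$, and put $Z=\sum_kN(U_k)$. If $Z\le4L$, the list splits into at most $2Z+L\le9L$ intervals, each clean or a singleton. The grid of this partition is then part of the test.

We first show that $c(1/4)\le2^{-s}$. Otherwise Lemma 3 gives $c(1/L)>1/2$. At rate $1$, each color class has density $1/L$. So $\mathbf E\,Z\le L$ and $\Pr[Z>4L]\le1/4$. With probability at least $3/4-2^{-s}>0$, we have both $Z\le4L$ and agreement on the test. Lemma 2 then gives $h'=h$, contrary to assumption.

Let $\mu\le1/4$ be the smallest power of two with $c(\mu)\le2^{-s}$. The empty set is clean, so $c(\theta)\ge1-n\theta$ for all $\theta$. Hence $\mu$ exists and is at least $1/(2n)$, which makes it a rate. By minimality $c(\mu/2)>2^{-s}$, and Lemma 3 gives

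$$c\big(\mu/(2s)\big)>1/2 .$$

Draw a test at rate $\mu$. Given $U_1,\ldots,U_{k-1}$, each remaining element of $[n]$ lies in $U_k$ independently with probability

$$\frac{\mu/L}{1-(k-1)\mu/L}\le\frac{2\mu}{L}=\frac{\mu}{2s}.$$

Applying Lemma 3 to the classes in turn, we get $\mathbf E\,(3/2)^Z\le2^L$. Therefore

$$\Pr[Z>4L]\le2^L(2/3)^{4L}\le2^{-s}.$$

Next we show that $S$ and $T$ are both tight with probability at least $p^2$. The pair $(S,\bar T)$ can be generated in the following way. Each element is *shared* with probability $1-4\mu$. For a shared element, one fair coin decides membership in both sets. For any other element, two independent fair coins are used. Given the shared elements and their coins, $S$ and $\bar T$ are independent and identically distributed. Let $\pi$ be the conditional probability that $S$ is tight. Tightness is preserved by complementation, so

$$\Pr[S\text{ and }T\text{ are tight}]=\mathbf E\,\pi^2\ge(\mathbf E\,\pi)^2=p^2 .$$

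By Lemma 2, whenever $S$ and $T$ are both tight, at least one of three events occurs: $h'$ and $h$ differ on the test, or $Z>4L$, or $W$ is clean. Each has probability at most $2^{-s}$. $\Box$

## 3 Results

We use the automaton learner of Bergadano and Varricchio in the following form.

**Theorem 1 [4, 2].** *There is a deterministic algorithm that learns every $f:X^n\to\mathcal K$ from substitution and equivalence queries. If $t\ge1$ and $\operatorname{rank}_{\{1,\ldots,i\}}(f)\le t$ for all $i$, it runs in time polynomial in $n,t,|X|$ and proposes $O(nt)$ hypotheses, each a matrix product of width $O(nt)$. It is not given $t$.*

To obtain this form, extend $f$ by zero to words of other lengths. Its Hankel matrix then has rank at most $(n+1)t$. We restrict hypotheses to $X^n$ and stop when one is correct there.

Our main theorem bounds the number of counterexamples by the average rank.

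**Theorem 2.** *Let $0<\varepsilon,\delta\le1$. There is a randomized algorithm that exactly learns every $f:X^n\to\mathcal K$ from substitution and equivalence queries. With probability at least $1-\delta$ it receives at most*

$$(1+\varepsilon)\,\bar R(f)$$

*counterexamples. If $t\ge1$ and $R(f)\le t$, its running time is $(nt|X|)^{O(\log(2/\varepsilon))}\log(2/\delta)$. It is not given $t$.*

A hypothesis may have exponential rank at some cuts, so its tests may be very large. The next claim shows that they can still be checked quickly.

**Claim 1.** *Let $R(f)\le t$, and let $h$ have width $O(nt)$. Given the random choices defining a test of $h$, in time $(nt|X|)^{O(s)}$ we can either find a point of the test where $h\ne f$, or list the test and confirm that $h=f$ on it.*

**Proof.** Build the $O(n^2)$ skeletons by Lemma 1. After each new pair, compare $h$ with $f$ on the current submatrix, and stop if they differ. They cannot agree on a nonsingular submatrix of order $t+1$. So either we find a difference, or every set $P_A$ used by the test has at most $t$ members.

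In the latter case there are at most $(n+1)^{9L}$ grids, each of size at most $t^2(t+|X|)^{9L}$. We query all their points. $\Box$

**Proof of Theorem 2.** Put

$$s=\lceil2\log_2(8/\varepsilon)\rceil,\qquad \eta_k=\frac{2^{-s}}{2k^2}.$$

We simulate the learner of Theorem 1, and try to answer its equivalence queries ourselves. Suppose that we have submitted $h_1,\ldots,h_{k-1}$ as real equivalence queries, and that the simulated learner proposes its $j$th hypothesis $h$. Let $D=\lceil\eta_k^{-1}\ln(2j^2/\delta)\rceil$.

1. If $k>1$, compare $h$ with $f$ at the counterexample received for $h_{k-1}$.
2. At each rate, draw $D$ fresh tests of $h$ and check them by Claim 1.
3. If $k>1$, at each rate draw $D$ fresh tests of $h_{k-1}$ and check them by Claim 1. On every such test where $h_{k-1}=f$ throughout, compare $h$ with $f$.
4. If a point with $h\ne f$ was found, give it to the simulated learner. Otherwise submit $h_k=h$ and pass on the answer.

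The simulated learner receives only valid counterexamples. Thus the algorithm always ends with $f$, and $k\le j=O(nt)$. The time bound follows from Claim 1.

*The submitted hypotheses.* With probability at least $1-\delta$, every submitted $h_k$ has the following properties at every rate.

**(a)** The probability that $h_k\ne f$ somewhere on a test of $h_k$ is at most $\eta_k$.

**(b)** If $k>1$, the probability that a test of $h_{k-1}$ has $h_{k-1}=f$ throughout, but $h_k\ne f$ somewhere, is at most $\eta_k$.

Indeed, condition on the history before the $j$th proposal is tested. If that proposal violates (a) or (b), it survives steps 2 and 3 with probability at most $(1-\eta_k)^D\le\delta/(2j^2)$. The sum over $j$ is less than $\delta$.

Assume from now on that (a) and (b) hold for all the submitted hypotheses $h_1,\ldots,h_m$. We regard these functions as fixed.

*One step.* Let $k<m$. Step 1 ensures that $h_{k+1}\ne h_k$. By (a) and (b), at every rate,

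$$\Pr[\,h_k=h_{k+1}=f\text{ on a test of }h_k\,]\ge1-\eta_k-\eta_{k+1}\ge1-2\eta_k. \tag{2}$$

Since $2\eta_k\le2^{-s}$, Lemma 4 applies. At most a fraction $\sqrt3\cdot2^{-s/2}$ of all sets are tight for the pair $(h_k,h_{k+1})$.

*Counting.* Call $S\subseteq[n]$ *regular* if $h_k=h_{k+1}$ on $C_S(h_k)$ for every $k<m$, and $h_m=f$ on $C_S(h_m)$. A test at rate $1/4$ contains the skeleton at a uniform set. So by (2) and (a), the fraction of sets that are not regular is at most $\sum_k2\eta_k<2\cdot2^{-s}$.

For regular $S$, (F2) gives

$$\operatorname{rank}_S(h_1)\le\cdots\le\operatorname{rank}_S(h_m)\le\operatorname{rank}_S(f).$$

The step from $h_k$ to $h_{k+1}$ is strict unless $S$ is tight for that pair. Hence, for every $S$,

$$\sum_{k<m}\mathbf 1\big[S\text{ is regular and not tight for }(h_k,h_{k+1})\big]\le\operatorname{rank}_S(f).$$

Averaging over $S$, we obtain

$$(m-1)\left(1-2\cdot2^{-s}-\sqrt3\cdot2^{-s/2}\right)\le\bar R(f).$$

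The second factor is at least $1-4\cdot2^{-s/2}\ge1-\varepsilon/2\ge1/(1+\varepsilon)$. The number of counterexamples is $m-1$, so the theorem follows. $\Box$

In the results below, $\varepsilon>0$ is fixed. Bounds on counterexamples hold with probability at least $1-\delta$, at the cost of a factor $\log(2/\delta)$ in time.

**Result 1.** *Let $\mathcal K$ be a finite field. Sums of $t$ products of arbitrary univariate functions on $\mathcal K$ are learnable in time polynomial in $n,t,|\mathcal K|$ with at most $(1+\varepsilon)t$ counterexamples. If $t$ is given, they are learnable in time $(nt|\mathcal K|)^{O(\log 2t)}$ with at most $t$ counterexamples.*

**Proof.** Apply Theorem 2 with $X=\mathcal K$. For the second statement use the accuracy $1/(t+1)$, which makes the bound smaller than $t+1$. $\Box$

Two special cases follow.

**Result 1.1.** *The XOR of $t$ terms, and in particular a disjoint DNF with $t$ terms, is learnable in polynomial time from membership queries and at most $(1+\varepsilon)t$ counterexamples.*

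**Result 1.2.** *A polynomial with $t$ monomials over a finite field $\mathcal K$ is learnable, as a function, in time polynomial in $n,t,|\mathcal K|$ with at most $(1+\varepsilon)t$ counterexamples.*

When the factors have bounded degree, the size of the field can be removed from the running time.

**Result 2.** *Over any field, sums of $t$ products of univariate polynomials of degree at most a given $d\ge1$ are learnable in time polynomial in $n,t,d$ with at most $(1+\varepsilon)t$ counterexamples.*

**Proof.** If $|\mathcal K|\le d$, use Result 1. Otherwise we use the reduction of [3]. Choose $X\subseteq\mathcal K$ of size $d+1$, and extend each hypothesis by interpolating its matrices. The difference between hypothesis and target has degree at most $d$ in each variable. So a counterexample can be moved into $X^n$, one coordinate at a time, with $n(d+1)$ substitution queries. $\Box$

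Result 2 is of interest for $|\mathcal K|\le nd$, since over larger fields substitution queries alone suffice [3].

We next replace the random cuts by a small explicit family.

**Theorem 3.** *For every integer $c\ge1$, functions with $R(f)\le t$ are learnable deterministically in time $(nt|X|)^{O(c)}$ with at most $cn^{1/c}t$ counterexamples.*

**Proof.** Put $B=\lceil n^{1/c}\rceil$ and name the coordinates by distinct words $i=i_1\cdots i_c\in[B]^c$. Call the $c(B-1)$ sets $\{i:i_k\le a\}$, with $k\in[c]$ and $1\le a<B$, *digit sets*. For a word $\sigma$ of length $k-1<c$ and for $0\le a\le B$, let

$$W_{\sigma,a}=\{i:\ i\text{ begins with }\sigma,\ i_k\le a\}.$$

Let $a\ge1$. The complement of $W_{\sigma,a}$ is the union of $\{i:i_k>a\}$ and the sets $\{i:i_l<\sigma_l\}$ and $\{i:i_l>\sigma_l\}$ for $l<k$. After empty sets are dropped, these are at most $2c$ digit sets or complements of digit sets. The set $W_{\sigma,a}$ itself is the disjoint union of $W_{\sigma,a-1}$ and the set of coordinates beginning with $\sigma a$. The latter is $W_{\sigma a,B}$ if $k<c$, and has at most one element if $k=c$.

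These decompositions, with empty pieces dropped, define one grid for each pair $(\sigma,a)$. Let $\mathcal T(h)$ consist of these grids and of the skeletons of $h$ at all digit sets and all sets $W_{\sigma,a}$. As in Claim 1, we can check $\mathcal T(h)$ against $f$ in time $(nt|X|)^{O(c)}$.

Suppose that $h'=h$ on $\mathcal T(h)$ and that all digit sets are tight. By Lemma 2 and induction, with $k$ decreasing and $a$ increasing, every $W_{\sigma,a}$ is clean. The last application is to $W=[n]$ and gives $h'=h$.

Now simulate the learner of Theorem 1. Submit a proposal $h$ only if it agrees with $f$ on $\mathcal T(h)$, on the set $\mathcal T$ of the previously submitted hypothesis, and at the previous counterexample. By (F2), the rank of the submitted hypotheses at each digit set never decreases and never exceeds $t$. Consecutive submitted hypotheses differ, so at least one of these ranks increases each time. There are therefore at most $c(B-1)t\le cn^{1/c}t$ counterexamples. $\Box$

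We turn to lower bounds, which use the familiar argument of hiding isolated points.

**Theorem 4.** *Let $z_1,\ldots,z_t$ be distinct random points of $X^n$. Suppose that for $0\le j<k\le t$, conditioned on $z_1,\ldots,z_j$, the point $z_k$ takes no value with probability greater than $\beta$. Let $f$ be the indicator of $\{z_1,\ldots,z_t\}$. There is an adversary against which any learner making at most $N$ substitution queries identifies $f$ from fewer than $t$ counterexamples with probability at most $(N+t)t\beta$. The learner may be randomized and may use arbitrary hypotheses.*

**Proof.** Fix the learner's coins, and regard its final answer as an equivalence query. Let $f_j$ be the indicator of $\{z_1,\ldots,z_j\}$. Consider the following idealized run, which starts with $j=0$ and lasts for at most $t$ equivalence queries.

- A substitution query at $x$ is answered by $f_j(x)$. We say that it *names* $x$.
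- A hypothesis $h\ne f_j$ is answered by the first point $x$ where $h$ and $f_j$ differ. This also names $x$.
- The hypothesis $f_j$ is answered by $z_{j+1}$, and $j$ increases by one.

A point named at stage $j$ is determined by $z_1,\ldots,z_j$. So it lies in $\{z_{j+1},\ldots,z_t\}$ with conditional probability at most $t\beta$. At most $N+t$ points are named. Except with probability $(N+t)t\beta$, therefore, all the answers are valid for $f$, and none of the first $t$ hypotheses is correct. The adversary follows the idealized run for as long as its answers are valid. $\Box$

Three choices of the points show in which respects Theorem 2 cannot be improved. In all of them $X=\{0,1\}$, and the learner must succeed with probability at least $1/2$.

**Result 3.1.** *For $t\le2^{n/4}$, learning sums of $t$ terms with fewer than $t$ counterexamples requires $2^{\Omega(n)}$ substitution queries, over every field.*

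**Proof.** Take uniform distinct points, so that $\beta\le1/(2^n-t)$. The indicator of a point is a term. $\Box$

The same proof applies to any larger finite domain, and so to the class of Result 1.

**Result 3.2.** *For fixed $\varepsilon=2^{-k}$, achieving the bound $(1+\varepsilon)\bar R(f)$ requires $\Omega(n^k)$ substitution queries, even when $R(f)\le2$. Thus the exponent $O(\log(2/\varepsilon))$ in Theorem 2 has the right order.*

**Proof.** Take $z_1$ uniform, and $z_2$ uniform at Hamming distance $k$ from $z_1$. Then $\beta\le1/\binom nk$. The rank at a cut is $2$ if the cut splits the $k$ differing coordinates, and is $1$ otherwise. Hence $\bar R(f)=2(1-2^{-k})$ and $(1+\varepsilon)\bar R(f)<2$. Apply Theorem 4 with $t=2$. $\Box$

**Result 3.3.** *Small rank at prefix cuts alone is not enough. With polynomially many substitution queries, functions of rank at most $3$ at every prefix cut require $\Omega(n/\log^2n)$ counterexamples.*

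**Proof.** Take $\lfloor n/\ell\rfloor$ consecutive blocks of $\ell=\lceil\log_2^2n\rceil$ coordinates. Let $z_j$ be a uniform nonzero pattern on block $j$, with zeros elsewhere. Then $\beta=1/(2^\ell-1)$. At a prefix cut, the points of earlier blocks share the zero suffix, and those of later blocks share the zero prefix. At most one point remains, so the rank is at most $3$. $\Box$

## 4 Learning Decision Trees

Decision trees were first shown learnable from membership and equivalence queries by the monotone theory [7]. Two more general classes of trees were treated in [3]. For both, Theorem 2 gives a number of counterexamples that does not depend on the number of variables.

**Result 4.1.** *Consider decision trees on $X^n$ whose nodes test conditions $x_i\in P$ with $P\subseteq X$. Those with $t$ leaves labeled $1$ are learnable in time polynomial in $n,t,|X|$ with at most $(1+\varepsilon)t$ counterexamples.*

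**Proof.** The inputs that reach a given leaf form a product set. These sets are disjoint, so the function is a sum of $t$ products of univariate indicators. $\Box$

**Result 4.2.** *Consider decision trees of depth $D$ whose nodes test boolean functions $g$ with $R(g)\le r$. They are learnable in time polynomial in $n$, $|X|$ and $(2r+1)^D$ with at most $(1+\varepsilon)(2r+1)^D$ counterexamples.*

**Proof.** At the root, $f=gf_1+(1-g)f_0$. Matrix rank is subadditive under sums and submultiplicative under entrywise products. Therefore $R(f)\le rR(f_1)+(r+1)R(f_0)$. Induction gives $R(f)\le(2r+1)^D$, and Theorem 2 applies. $\Box$

A term has $r\le1$ and an XOR of variables has $r\le2$. So Result 4.2 covers, in polynomial time, the trees of depth $O(\log n)$ over either basis.
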